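# A sharp error bound for history-blind models of strategy scores in the Minority Game before histories recur

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well one can predict which strategy an agent prefers in the original Minority Game, with sign payoff, real histories, and $N$ agents holding two random strategies over $P$ histories. Preferences are averaged over the initial history, the tie-breaking coins and the first $T$ steps. We take $N,T\to\infty$, with $T$ at most polynomial in $N$ and $T^4\log P\ll P$. This reaches beyond the relaxation time of the scores when $P\gg N^4\log N$, but covers only early times at fixed $\alpha=P/N$. In this regime we prove that every prediction invariant under relabelling of the histories is wrong for an expected fraction of agents that is asymptotically at least $\pi^{-1}\arctan(1/\sqrt2)\approx19.6\%$. The bound is attained. The gauge rule of Granath and Perez-Diaz errs on $20.6\%$, so no refinement with this invariance can gain more than about one percentage point. Explicit rules that use the succession of histories have arbitrarily small error. We also find the limiting distribution of the gauge-fixed fitness. It is skew-normal, and its second moment is $3/2$ times as large with real histories as with random ones.

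## I. Introduction

Picture an odd number of commuters who choose every morning between two roads, the winners being those on the emptier one. Any rule that works stops working once most of them adopt it [1]. In the Minority Game of Challet and Zhang [2], each of $N$ agents faces this problem with two fixed strategies, which turn the last $M$ outcomes into a bid. She keeps score of both and follows the one that is ahead. The control parameter is $\alpha=P/N$, where $P=2^M$ counts the histories.

Most of the theory concerns a variant, due to Cavagna [3], in which the agents are shown a random history in place of the real one. It has been analysed by minimizing a Hamiltonian with the replica method [4,5] and by generating functionals [6]. Challet and Marsili [7] found that real histories occur with unequal frequencies in the asymmetric phase, and gave an approximate theory of the consequences. Coolen [8] extended the generating functional method to real histories. These two treatments describe averages over the population and are not rigorous.

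Granath and Perez-Diaz [9] gave a simple description of an individual agent in the sign-payoff game. Her relative score is a random walk, with a bias towards zero and a drift called the fitness. They order her two strategies by their overlap with the fixed background of the attendance, so that the first is expected to be the fitter, and they obtain a Gaussian fitness distribution in this gauge. The model assumes random histories but agrees well with simulations that use real ones. They propose to improve it by feedback from the fickle agents, or by variational parameters that bring it closer to the minimum of the Hamiltonian.

In this paper we determine how much such improvements can achieve for an individual agent, on times too short for a run to revisit a history. All of them treat the histories as interchangeable. We prove that one third of the limiting variance of the fitness is invisible to any model with this symmetry, and that the gauge rule already captures most of the rest. We also prove that the random walk of [9] is correct to first order once it is given the true fitness.

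The closest earlier result is the approximation $P\sum_\mu(\rho^\mu)^2\simeq1/(1-\epsilon^2)$ of [7] for the history frequencies $\rho^\mu$, where $\epsilon$ is the typical bias of an outcome. With $\epsilon^2=1/3$ it anticipates our factor $3/2$. To our knowledge the error bound, the gauge-fixed distributions and the proofs for the adaptive game are new. We borrow the second moment method for two walks in one environment [10,11], the grouping of repeated words into runs [12], and Hoeffding's device of comparing a statistic with a permuted copy [13].

## II. Definition of the game and outline

Let $N$ be odd. For each history $\mu\in\{\pm1\}^M$, the *column* $a^\mu$ lists the bids $a^\mu_{i,1},a^\mu_{i,2}=\pm1$ of all agents. The *table* $a$ consists of all $P$ columns, and its entries are independent and fair. Put

$$\omega_i^\mu=\frac{a^\mu_{i,1}+a^\mu_{i,2}}2,\qquad \xi_i^\mu=\frac{a^\mu_{i,1}-a^\mu_{i,2}}2,\qquad \Omega^\mu=\sum_i\omega_i^\mu .$$

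The relative scores start at $x_i(0)=0$. Agent $i$ uses strategy $s_i(t)=\operatorname{sign}x_i(t)$, with a coin toss when $x_i(t)=0$. The attendance, outcome and new scores are

$$A_t=\Omega^{\mu(t)}+\sum_i\xi_i^{\mu(t)}s_i(t),\qquad W_t=\operatorname{sign}A_t,\qquad x_i(t+1)=x_i(t)-\xi_i^{\mu(t)}W_t .$$

With *real* histories, $\mu(t)=(W_{t-M},\dots,W_{t-1})$ and the $M$ initial letters are independent and fair. Recording majorities instead of minorities only renames the histories. With *random* histories, the $\mu(t)$ are independent and uniform.

For a newly drawn column, the mean step of $x_i$ comes only from the event that the other bids cancel. It equals $-\beta s_i$, where

$$\beta=2^{-N}\binom{N-1}{(N-1)/2}\sim\frac1{\sqrt{2\pi N}} .$$

This is the bias of [9] at large $\alpha$. Subtracting it leaves $f_t=x_i(t+1)-x_i(t)+\beta s_i(t)$. We define the *preference* $m_i$ and the *fitness* $\Delta_i$ by

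$$m_i=\langle s_i\rangle,\qquad \Delta_i=\langle f\rangle,\qquad \langle Y\rangle=\frac1T\sum_{t=0}^{T-1}\mathbb E[Y_t\mid a].\tag{1}$$

Both are functions of the table. The agent uses strategy 1 more often than strategy 2 on average exactly when $m_i>0$. The gauge of [9] orders her strategies so that

$$h_i=-\frac{2}{\sqrt{NP}}\sum_\mu\xi_i^\mu\Omega^\mu\ge0 .$$

We keep the original labels, so that this becomes the guess $\operatorname{sign}h_i$ for $\operatorname{sign}m_i$.

All limits are taken with

$$N,T\to\infty,\qquad \log T=O(\log N),\qquad T^4\log P=o(P).\tag{2}$$

The score walk relaxes on the time scale $\beta^{-2}\asymp N$, and (2) allows $T/N\to\infty$ when $P\gg N^4\log N$. We write $C$ for constants. Error terms $o(\cdot)$ in random quantities are meant in probability.

### A. Outline and results

A prediction is *history-blind* if it is unchanged when the columns of the table are permuted. If it uses randomness of its own, we require this of its distribution given the table. It may read the whole table and use unlimited computation. Examples are $h_i$, the minimizers of Hamiltonians that weight all histories equally (with ties broken symmetrically), and the exact value of $m_i$ in the game with random histories.

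Let $e^\mu$ be the average of $\operatorname{sign}(\Omega^\mu+\sum_l\xi_l^\mu s_l)$ over all $s\in\{\pm1\}^N$, and define

$$Z_0^\mu=1,\qquad Z_{k+1}^\mu=\sum_{\nu\to\mu}Z_k^\nu\,\frac{1+\mu_Me^\nu}{2},\qquad F_{i,k}=-\frac1P\sum_\mu Z_k^\mu\xi_i^\mu e^\mu .\tag{3}$$

Here $\nu$ runs over the two histories that can precede $\mu$, and $\mu_M$ is the newest letter of $\mu$. The quantity $F_{i,0}$ is history-blind, while $F_{i,k}$ looks $k$ steps back.

**Result 1 (error bound).** *Assume (2) and real histories. All history-blind guesses $\hat s_i=\pm1$ and estimates $\hat\Delta_i$ satisfy*

$$\liminf\frac1N\sum_i\Pr(\hat s_im_i<0)\ \ge\ \varepsilon_*=\frac1\pi\arctan\frac1{\sqrt2}\approx0.196,\tag{4}$$

$$\liminf\frac PN\sum_i\mathbb E(\hat\Delta_i-\Delta_i)^2\ \ge\ \frac1{12}.\tag{5}$$

*The error probability of the guess $\operatorname{sign}h_i$ tends to $\pi^{-1}\arccos\sqrt{2/\pi}\approx0.206$. For fixed $k$, that of $\operatorname{sign}F_{i,k}$ tends to $\pi^{-1}\arcsin\sqrt{(2/3)^k/3}$. This equals $\varepsilon_*$ for $k=0$ and vanishes as $k\to\infty$.*

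**Result 2 (fitness distribution).** *Assume (2). The empirical distribution over agents of $\sqrt P\operatorname{sign}(h_i)\Delta_i$ converges weakly, in probability, to the law of*

$$\frac{|\zeta_1|}{\sqrt{2\pi}}+\sqrt{\gamma-\frac1{2\pi}}\;\zeta_2 .\tag{6}$$

*Here $\zeta_1,\zeta_2$ are independent standard Gaussians, $\gamma=1/4$ for real histories, and $\gamma=1/6$ for random histories.*

These are skew-normal laws [14]. They compare as follows with the Gaussian predicted in [9] for $\alpha\to\infty$.

| | mean | variance | weight below zero |
|---|---|---|---|
| model of [9] | $1/\pi$ | $1/6\approx0.167$ | $0.218$ |
| random histories | $1/\pi$ | $1/6-1/\pi^2\approx0.065$ | $0.068$ |
| real histories | $1/\pi$ | $1/4-1/\pi^2\approx0.149$ | $0.206$ |

The model has the exact mean. Its variance is much closer to that of real histories than to that of the random histories it assumes, because two omissions nearly cancel. Fixing the gauge cannot change the second moment, so it lowers the variance by $1/\pi^2\approx0.101$. Real histories raise it by $1/12\approx0.083$.

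The walk of [9] with fitness $\Delta$ starts at zero and has jump probabilities

$$p_0=\tfrac12,\qquad p_\pm=\tfrac14\pm\tfrac12(\Delta-\beta\operatorname{sign}x),\tag{7}$$

where $\operatorname{sign}0=0$ and $|\Delta|\le1/4$. Let $\Gamma_g(\Delta)$ be the expected average of $g(x)$ along this walk over the times $0\le t<T$.

**Result 3 (score distribution).** *Assume (2), with either kind of history. There are deterministic $\kappa>0$ such that, for any deterministic sequence of functions with $|g|\le1$,*

$$m_i=\kappa\,[\Delta_i+o(P^{-1/2})],\qquad \langle g(x_i)\rangle=\Gamma_g(\Delta_i)+o(\kappa P^{-1/2}).\tag{8}$$

*If $T/N\to\infty$, then $\kappa\sim\sqrt{2\pi N}$, so both errors are $o(\alpha^{-1/2})$.*

Section III finds the fitness and proves Result 2. Section IV proves Result 3, and Section V proves Result 1. Appendices A and B supply the estimates on pairs of plays. Appendix C treats the linear payoff, where, in a somewhat narrower regime, the gauge rule is asymptotically optimal among history-blind guesses for the sign of the fitness.

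## III. Fitness from two plays on one table

We fix an agent $i$ and drop her index from $h$, $\Delta$ and $F_k$. Histories are real unless stated otherwise.

Besides the *adaptive play* defined above we use the *coin play*, in which every agent picks $s_l(t)$ by a new coin toss at each step. Given the table, a coin play is at $\mu$ at time $k$ with probability $Z_k^\mu/P$. For such a play, therefore, $\mathbb E[f_k\mid a]=F_k$.

A play of either kind is *free* if it reads a new independent column at every step. We write $\mathbb E_0$ for its expectation. Free plays have two symmetries.

- **(S1)** Negating the column read at time $t$ reverses $W_t$ and changes no score or strategy choice. Hence the outcomes are independent fair letters, given the coins and the columns up to sign.
- **(S2)** Exchanging the two strategies of agent $l$ and reversing her coins reverses $x_l$ and changes no other score. Hence the nonzero scores at any time have independent fair signs, given all the absolute values.

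A play on the table is *alive* at time $t$ if $\mu(0),\dots,\mu(t)$ are distinct. Averaged over the table, it is a free play while it is alive. Two words of length $n$ at distinct positions of a fair string agree with probability $2^{-n}$, even when they overlap. Thus

$$\Pr(\text{not alive at }T-1)\le T^2/P=o(P^{-1/2}).\tag{9}$$

Now take two plays on the same table, with independent coins and initial histories, and mark the second by a prime. A *meeting* is a pair of times $u,v<T$ at which they are alive and $\mu(u)=\mu'(v)$. A *run* is a sequence of meetings $(u_0+n,v_0+n)$, $0\le n\le j$. Let $\mathcal B$ be the event that there are meetings and they do not form a single run. Let $\mathcal M_{uvj}$ be the event that the meetings in $[0,u]\times[0,v]$ are exactly the run from $(u_0,v_0)=(u-j,v-j)$ to $(u,v)$.

We compare this with a *pair glued at* $(u_0,v_0)$. It consists of two free plays that read the same column at times $u_0+n$ and $v_0+n$ for every $n\ge0$, and are otherwise independent. Let $\mathcal A_j$ be the event that their outcomes agree at the first $j$ shared steps. Appendix B shows that

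$$\Pr(\mathcal B)=o(1/P),\qquad \mathbb E[Y1_{\mathcal M_{uvj}}]=\frac\theta P\,\big(1+O(T^2/P)\big)\,\mathbb E_{\rm gl}[Y1_{\mathcal A_j}].\tag{10}$$

Here $Y$ is any function of the scores, strategy choices and score increments up to times $u$ and $v$. The factor $\theta$ is $1/2$ if $u_0,v_0\ge1$, and $1$ otherwise.

Put $\lambda=\min(N,T)$ and $r=\lceil\lambda^{1/4}\rceil$. A glued pair is *regular* if it contains a coin play or if $\max(u_0,v_0)\ge r$. Appendix A shows that, uniformly over regular pairs,

$$\Pr\nolimits_{\rm gl}(\mathcal A_j)\le(3/4)^j+o(1/T)\quad\text{uniformly in }j,\tag{11}$$

$$\mathbb E_{\rm gl}[Vf_uf'_v1_{\mathcal A_j}]=\tfrac16\left(\tfrac23\right)^j\mathbb E_{\rm gl}V+o(1)\quad\text{for fixed }j.\tag{12}$$

In (12), $V$ is any uniformly bounded variable determined before the shared steps.

### A. Covariance of mean steps

Call deterministic weights $\phi_t(x)$ *smooth* if they are bounded by a constant and $\sup_{t,x}|\phi_t(x+1)-\phi_t(x)|\to0$. Consider

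$$X=\sum_{t<T}q_t\,\mathbb E\big[\phi_t(x_i(t))f_t1_{\text{alive at }t}\mid a\big],\qquad \bar\phi=\sum_{t<T}q_t\,\mathbb E_0\phi_t(x_i(t)),$$

in two cases:

- *depth $\infty$:* an adaptive play, $q_t=1/T$, and smooth weights;
- *depth $k$, fixed:* a coin play, $q_t=\delta_{tk}$, and $\phi=1$.

Dropping the indicator turns $X$ into $\langle\phi f\rangle$ or $F_k$. By (9), this changes it by $o(P^{-1/2})$ in $L^1$.

We claim that two such quantities, whose smaller depth is $d$, satisfy

$$P\,\mathbb E[XX']=\tfrac16c_d\,\bar\phi\,\bar\phi'+o(1),\qquad c_d=\tfrac32-\tfrac12\left(\tfrac23\right)^d.\tag{13}$$

To prove this, write $\mathbb E[XX']$ as a weighted sum over times $u,v$ of two plays on one table. The summand is the expectation of $Y_{uv}=\phi_u\phi'_vf_uf'_v$ on the event that both are alive. Reveal the coins, the initial histories, and the columns read before $u$ and before $v$. The remaining columns are still independent and uniform.

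Suppose $\mu(u)\ne\mu'(v)$. If either of these two columns is unrevealed, the conditional mean of $Y_{uv}$ vanishes, because $f$ has mean zero on a new column. If both are revealed, each play stands on a history visited earlier by the other. There are then meetings $(u,v_1)$ and $(u_1,v)$ with $v_1<v$ and $u_1<u$, so $\mathcal B$ occurs.

If instead $(u,v)$ is a meeting, then outside $\mathcal B$ exactly one of the disjoint events $\mathcal M_{uvj}$ occurs. Since $|f|\le2$, Eq. (10) gives

$$P\,\mathbb E[XX']=\sum_{u,v}q_uq'_v\sum_{j=0}^{\min(u,v)}\theta\,\big(1+O(T^2/P)\big)\,\mathbb E_{\rm gl}[Y_{uv}1_{\mathcal A_j}]+o(1).\tag{14}$$

Irregular pairs account for at most $r^2T$ terms, each of weight $T^{-2}$, and so contribute $o(1)$. By (11), the regular terms with $j>J$ contribute $O((3/4)^J)+o(1)$.

For fixed $j$, smoothness lets us evaluate the weights at $x_i(u_0)$ and $x_i'(v_0)$, which are independent. Eq. (12) then gives

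$$\mathbb E_{\rm gl}[Y_{uv}1_{\mathcal A_j}]=\tfrac16\left(\tfrac23\right)^j\,\mathbb E_0\phi_u\;\mathbb E_0\phi'_v+o(1).$$

Apart from pairs $(u,v)$ of vanishing total weight, the values $j\le J$ that occur are those with $j\le d$. Moreover $\theta=1/2$ for $j<d$ and $\theta=1$ for $j=d$. Letting $J\to\infty$ and using $\frac12\sum_{j<d}(2/3)^j+(2/3)^d=c_d$ proves (13).

For $X$ of depth $\infty$ and $X'$ of depth $k$, Eq. (13) gives

$$P\,\mathbb E(X-\bar\phi X')^2=\tfrac16\bar\phi^2(c_\infty-c_k)+o(1).$$

Therefore

$$\limsup\sqrt P\;\mathbb E\big|\langle\phi f\rangle-\bar\phi F_k\big|\le C(2/3)^{k/2}.\tag{15}$$

The case $\phi=1$ says that $F_k$ approximates $\Delta$. Comparing it with the general case and letting $k\to\infty$, we obtain

$$\langle\phi f\rangle=\bar\phi\,\Delta+o(P^{-1/2}).\tag{16}$$

The expansion (14) also holds with $f$ replaced by $\xi_i^2-1/2$, which is a function of the score increment and has mean zero on a new column. Using only (9), (11) and the count of irregular pairs, we get, for any bounded deterministic weights $\chi_t(x)$,

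$$\mathbb E\big|\langle\chi\,(\xi_i^2-\tfrac12)\rangle\big|=O(P^{-1/2}).\tag{17}$$

Random histories are independent of the table. Eq. (9) still holds, and two meetings occur with probability at most $T^4/P^2$. The event $\mathcal M_{uv0}$ has probability $(1+O(T^2/P))/P$, and given this event the plays form a glued pair up to $(u,v)$. Thus (14) holds with only $j=0$ and with $\theta=1$, and (13) holds with $d=0$. Consequently (15) holds with $k=0$ and right side zero, and (16) and (17) follow as before.

### B. Distribution of the fitness

Put

$$U=\sqrt PF_0,\qquad R_k=\sqrt P(F_k-F_0),\qquad R=\sqrt P\Delta-U .$$

Let $\sigma$ be an independent uniform permutation of the columns. A superscript $\sigma$ means evaluation on the permuted table.

Condition on $\sigma$ and on all the $\omega_l^\mu$. This fixes $\Omega$, $e$, $Z$ and $|\xi|$, and leaves the signs of the nonzero $\xi_l^\mu$ independent and fair. We have

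$$(h,U,R_k,R_k^\sigma)=-\frac1{\sqrt P}\sum_\mu\xi_i^\mu\Big(\frac{2\Omega^\mu}{\sqrt N},\ e^\mu,\ (Z_k^\mu-1)e^\mu,\ (\tilde Z_k^\mu-1)e^\mu\Big),\tag{18}$$

where $\tilde Z_k^\mu$ is the weight that column $a^\mu$ receives in the permuted table. We may include several values of $k$ at once. Constants below depend on the largest one.

Since $0\le Z_k\le2^k$, the fourth moments of the summands add up to $O(1/P)$ in expectation. This verifies Lyapunov's condition in probability. Each conditional covariance is an average over $\mu$ of terms with bounded second moments. Given $\sigma$, each term is independent of all but $O(1)$ of the others, so the average has variance $O(1/P)$. It remains to compute the means.

The variable $(e^\mu)^2$ is the mean product of the outcomes for two independent uniform choices of $s$. Eq. (A2) below therefore gives

$$\mathbb E(e^\mu)^2\to\tfrac13,\qquad \mathbb E(\xi_i^\mu e^\mu)^2\to\tfrac16 .$$

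Also $\mathbb E[\Omega\mid A]=A/2$ for a new column, and one agent's entries do not affect the limiting law of $(\Omega,A)/\sqrt N$. Hence

$$\mathbb E\Big[(\xi_i^\mu)^2\,\frac{4(\Omega^\mu)^2}{N}\Big]\to1,\qquad \mathbb E\Big[(\xi_i^\mu)^2\,\frac{2\Omega^\mu e^\mu}{\sqrt N}\Big]\to\frac1{\sqrt{2\pi}} .$$

Call $\mu$ *ordinary* if the backward paths from $\mu$ of length at most $k$ all end at different histories. Paths of equal length always do, once $M\ge k$. If paths of lengths $j<j'$ end together, the first $M-j$ letters of $\mu$ have period $j'-j$, so $\mu$ is determined by $j'$ letters. All but $O(1)$ histories are therefore ordinary.

For ordinary $\mu$, the recursion (3) runs on a tree of independent columns that does not include $a^\mu$. Since $\mathbb Ee^\nu=0$, we get $\mathbb EZ_k=1$ and

$$\mathbb EZ_{k}^2=\tfrac12\big(1+\mathbb Ee^2\big)\,\mathbb EZ_{k-1}^2+\tfrac12 .$$

Thus $\mathbb EZ_k^2\to c_k$. Averaging over the deeper columns shows that $\mathbb EZ_jZ_k=\mathbb EZ_j^2$ for $j\le k$.

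With probability $1-O(1/P)$ over $\sigma$, the new position of $a^\mu$ is also ordinary, and its new tree shares no column with the old one. Then $a^\mu$, $Z_k^\mu$ and $\tilde Z_k^\mu$ are independent.

The conditional law of (18) therefore converges in probability to a centred Gaussian with

$$\operatorname{Var}h=1,\quad \operatorname{Var}U=\frac16,\quad \operatorname{Cov}(h,U)=\frac1{\sqrt{2\pi}},\quad \operatorname{Cov}(R_j,R_k)=\frac{c_{\min(j,k)}-1}6 .\tag{19}$$

In this limit the groups $(h,U)$, $(R_k)_k$ and $(R_k^\sigma)_k$ are independent, and the last two have the same law.

By (15), which also applies to the permuted table, the joint convergence in law extends to $R$ and $R^\sigma$ as the case $k=\infty$. With real histories, $R$ has limiting variance $1/12$. With random histories, $R\to0$.

Under our conditioning, the vectors $(h_i,\sqrt PF_{i,k})$ of different agents are independent. By Chebyshev's inequality and the symmetry between agents, their empirical law converges in probability to the same Gaussian. Testing against bounded Lipschitz functions and using (15) extends this to $(h_i,\sqrt P\Delta_i)$.

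In the limit, $\sqrt P\Delta$ is $h/\sqrt{2\pi}$ plus an independent centred Gaussian, and its total variance is $\gamma$. Multiplication by $\operatorname{sign}h$ is almost surely continuous under this law and gives (6). This proves Result 2.

## IV. Distributions over scores

In a free adaptive play, $x_i$ is exactly the walk (7) with $\Delta=0$. Let $K$ be its transition operator, and let $\tau$ be its passage time from $1$ to $0$. For $x\geq0$, the passage time $\tau_x$ from $x$ to $0$ is a sum of $x$ independent copies of $\tau$. Wald's identities give $\mathbb E\tau=1/\beta$ and $\mathbb E\tau^2=O(\beta^{-3})$.

Put $\Lambda=\mathbb E\min(\tau,T)$. Then $\beta\Lambda\le1$. Also $\Lambda\to\infty$, since the passage time of the unbiased walk has infinite mean.

For $|g|\le1$ define $G_t=\sum_{n<T-t}K^ng$. Of two neighbouring starting points, the walk from the outer one reaches the inner one after a time distributed as $\tau$. The two sums can then be coupled to differ in at most $\min(\tau,T)$ terms at each end. Hence $|G_t(x+1)-G_t(x)|\le2\Lambda$. Define

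$$\phi_t(x)=\frac{G_{t+1}(x+1)-G_{t+1}(x-1)}{2\Lambda},\qquad \chi_t(x)=\frac{G_{t+1}(x+1)+G_{t+1}(x-1)}2-G_{t+1}(x).$$

Then $|\phi|\le2$. The identity

$$\tfrac12\chi_t-\beta\Lambda\,\phi_t\operatorname{sign}x=KG_{t+1}-G_{t+1}=K^{T-t-1}g-g$$

gives $|\chi|\le8$. Since $\phi_t(x+1)-\phi_t(x)=[\chi_t(x+1)+\chi_t(x)]/\Lambda$, the weights $\phi$ are smooth.

Take any path $x_t$ from zero with steps $\delta_t\in\{0,\pm1\}$. Telescoping $G_t(x_t)$ and using $G_t=g+KG_{t+1}$ gives

$$\frac1T\sum_{t<T}g(x_t)=\Gamma_g(0)+\frac1T\sum_{t<T}\Big[\Lambda\phi_t(x_t)(\delta_t+\beta\operatorname{sign}x_t)+\chi_t(x_t)\big(\delta_t^2-\tfrac12\big)\Big].\tag{20}$$

Apply this first to the game. The tie-breaking coin has mean zero, so $\operatorname{sign}x_i$ may be replaced by $s_i$ in the average. Eqs. (16) and (17) give

$$\langle g(x_i)\rangle=\Gamma_g(0)+\Lambda\big[\bar\phi\,\Delta_i+o(P^{-1/2})\big].\tag{21}$$

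Next apply (20) to the walk (7). It can be coupled to the walk with $\Delta=0$ so that the two agree up to time $T$, except with probability $O(T|\Delta|)$. Hence

$$\Gamma_g(\Delta)=\Gamma_g(0)+\Lambda\Delta\big[\bar\phi+O(T|\Delta|)\big].$$

As $\sqrt P\Delta_i$ is tight and $T=o(\sqrt P)$, we conclude that $\langle g(x_i)\rangle=\Gamma_g(\Delta_i)+o(\Lambda P^{-1/2})$.

Now take $g=\operatorname{sign}$, for which $\Gamma_g(0)=0$, and set $\kappa=\Lambda\bar\phi$. Both parts of (8) follow if this $\bar\phi$ is bounded below by a positive constant.

Write $n=T-t-1$. By reflection symmetry, $G_{t+1}$ is odd and equals $\mathbb E\min(\tau_x,n)$ for $x\ge0$. Its increment from $x$ to $x+1$ is $\mathbb E\min(\tau,(n-\tau_x)_+)$, with $\tau$ and $\tau_x$ independent. Thus

$$\Pr(\tau_{|x|}\le n/2)\;\mathbb E\min(\tau,n/2)\ \le\ \Lambda\phi_t(x)\ \le\ \Lambda .\tag{22}$$

The free walk satisfies

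$$\mathbb E_0x_{t+1}^2-\mathbb E_0x_t^2=\tfrac12-2\beta\,\mathbb E_0|x_t| .\tag{23}$$

For $t\le T/4$, therefore, $|x_t|\le\sqrt T$ with probability at least $7/8$. From such a point even the unbiased walk reaches zero within $T/4\le n/2$ steps with probability bounded below. Also $\mathbb E\min(\tau,T/4)\ge\Lambda/4$. Eq. (22) now gives the required lower bound on $\bar\phi$.

Finally let $T/N\to\infty$, and consider times with $n\ge\epsilon T$ for a fixed $\epsilon>0$. The bound on $\mathbb E\tau^2$ gives $\beta\,\mathbb E\min(\tau,n/2)\to1$. Markov's inequality gives $\Pr(\tau_{|x|}>n/2)\le2|x|/(\beta n)$. By (23), the time average of $\mathbb E_0|x_t|$ is at most $1/(4\beta)$, so this probability averages to $O(N/\epsilon T)$. Letting $\epsilon\to0$ in (22) gives $\beta\kappa\to1$. This proves Result 3.

## V. Error of history-blind models

We return to real histories. For real $y$, let $\Psi$ be the average of $e^{\mathrm iyR^\sigma}$ over $\sigma$. It is the conditional expectation of $e^{\mathrm iyR}$ given the unordered collection of columns. Section III B gives

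$$\mathbb E\Psi\to e^{-y^2/24},\qquad \mathbb E|\Psi|^2=\mathbb Ee^{\mathrm iy(R-R^\sigma)}\to e^{-y^2/12}.$$

Hence $\Psi\to e^{-y^2/24}$ in $L^2$. For every uniformly bounded history-blind $V$ it follows that

$$\mathbb E[Ve^{\mathrm iyR}]=\mathbb E[V\Psi]=e^{-y^2/24}\,\mathbb EV+o(1).\tag{24}$$

So in every subsequential limit, $R$ is independent of any tight history-blind vector.

For each $N$ choose the agent with the smallest error probability, and pass to a subsequence along which $(\hat s_i,U,R)$ converges in law. By (8), $m_i$ has the sign of $U+R+o(1)$. The pair $(\hat s_i,U)$ is history-blind. With $\Phi$ the standard normal distribution function, the error probability therefore tends to

$$\mathbb E\,\Phi\big(-\sqrt{12}\,\hat s\,U\big)\ \ge\ \mathbb E\,\Phi\big(-\sqrt{12}\,|U|\big)=\Pr\big(U(U+R)<0\big).$$

Two centred jointly Gaussian variables with correlation $\rho$ have opposite signs with probability $\pi^{-1}\arccos\rho$. Here $\rho^2=(1/6)/(1/4)=2/3$, which gives (4).

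For (5), choose the agent with the smallest mean square error. We may assume that $P$ times this error stays bounded along a subsequence. Then $D=\sqrt P\hat\Delta_i-U$ is tight and history-blind, and $\sqrt P(\hat\Delta_i-\Delta_i)=D-R$. Independence in the limit and Fatou's lemma give the bound $\operatorname{Var}R=1/12$.

By (19), the limiting correlation of $\Delta_i$ with $h_i$ is $\sqrt{2/\pi}$. Its limiting correlation with $F_{i,k}$ is

$$\sqrt{c_k/c_\infty}=\sqrt{1-\tfrac13(2/3)^k}.$$

The same Gaussian formula gives the two stated error probabilities and completes Result 1.

## VI. Summary

In the regime (2), the fitness of an agent with real histories is asymptotically the sum of two independent Gaussian parts. The first has variance $1/(6P)$ and is her fitness with random histories. The second has variance $1/(12P)$ and depends on which history leads to which. No history-blind model can predict the second part, so in the limit each such model misjudges the preference of an expected fraction at least $\varepsilon_*\approx19.6\%$ of the agents. The gauge rule of [9] is about one percentage point above this bound, and the weights (3) go below it.

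The bound concerns predictions for individual agents, and does not prevent a model from fitting population averages. Our results also concern the averages (1) over many plays of one table. We have not treated the steady state at fixed $\alpha$, or time averages along a single run of length $T\gg P$, which is the setting of the simulations in [9]. The near cancellation noted after Result 2 may explain the good fit found there, but we have not proved this.

## Appendix A: Glued plays

We prove (11) and (12). Put $L=\lfloor\lambda^{1/20}\rfloor$, and note that $\log T=O(\log\lambda)$ by (2). We first show that a regular pair satisfies, with probability $1-o(1/T)$,

$$|s(u_0+n)\cdot s'(v_0+n)|\le 2N/L\qquad\text{for }0\le n\le L.\tag{A1}$$

If one play is a coin play, this follows from Hoeffding's inequality. Otherwise we may assume $u_0\ge r$.

In a free step, the bids $b_l$ actually made are independent and fair. The variables $|\xi_l|$ are independent of them and of each other, and equal $0$ or $1$ with equal probability. The increment of $x_l$ is $-s_l|\xi_l|b_lW$.

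Fix a set $I$ of $r$ agents, and let $A^\circ$ be the sum of the other bids. For any signs $y_l$,

$$\Pr(b_lW=y_l\text{ for all }l\in I)=2^{1-r}\Pr\Big(A^\circ+\sum_{l\in I}y_l>0\Big)\le2^{-r}\Big(1+\frac{Cr}{\sqrt N}\Big).$$

Consider the $r$ steps before $u_0$. Given the earlier past, the law of the increments in $I$ is at most $(1+Cr/\sqrt N)^r=O(1)$ times that of independent symmetric lazy walks. Such a walk has probability at most $C/\sqrt r$ of ending at any given site. Hence

$$\Pr\big(|x_l(u_0)|\le L\text{ for all }l\in I\big)\le C\,(CL/\sqrt r)^r .$$

Let $n_0$ count the agents with $|x_l(u_0)|\le L$. Markov's inequality applied to $\binom{n_0}{r}$ gives

$$\Pr(n_0\ge N/L)\le C\,(2CL^2/\sqrt r)^r=o(1/T),$$

because $r\le N/(2L)$ for large $N$, and $L^2/\sqrt r\le\lambda^{-1/40}$.

The remaining agents keep $s_l=\operatorname{sign}x_l(u_0)$ for $L$ steps. The whole second play is independent of $x(u_0)$. By (S2) and Hoeffding's inequality, their contribution to each overlap in (A1) is at most $N/L$ in absolute value, except with total probability $2(L+1)e^{-N/(2L^2)}$. This proves (A1).

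Now fix $s,s'$ with $|s\cdot s'|\le2N/L$ and draw a new column. The pair $(A,A')/\sqrt N$ has unit variances and covariance $(1+s\cdot s'/N)/2\to1/2$. The central limit theorem holds uniformly in such $s,s'$, also when agent $i$'s entries are given. Since $\frac2\pi\arcsin\frac12=\frac13$,

$$\mathbb E[WW']\to\tfrac13,\qquad \mathbb E[\xi_i^2WW']\to\tfrac16 .\tag{A2}$$

The outcomes thus agree with probability tending to $2/3$, and $\mathbb E[ff']=\mathbb E[\xi_i^2WW']-\beta^2s_is_i'\to1/6$.

Conditioning on one shared step at a time gives (12). It also gives $\Pr_{\rm gl}(\mathcal A_j)\le(3/4)^{\min(j,L)}+o(1/T)$. This implies (11), as $(3/4)^L=o(1/T)$.

## Appendix B: Counting meetings

We prove (10), beginning with $\mathcal B$. Reveal the first play for as long as it is alive, up to time $T-1$. Its letters are an initial part of a fair string. Whenever the second play is alive and not at a meeting, it reads an unrevealed column, so its next letter is fair given everything revealed so far.

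Each time $v$ belongs to at most one meeting, so we may order the meetings by $v$. On $\mathcal B$, let the first maximal run go from $(u_0,v_0)$ to $(u_1,v_1)$, and let $(u_2,v_2)$ be the next meeting. Put $n=v_2-v_1$.

The first meeting prescribes $M$ fair letters of the second play. The meeting $(u_2,v_2)$ prescribes $\min(n-1,M)$ further fair letters. If $n>M$, each choice of $(u_0,v_0,u_2,v_2)$ therefore has probability at most $P^{-2}$.

If $n\le M$, the last $M-n$ letters of $\mu(u_1)$ must also equal the first $M-n$ letters of $\mu(u_2)$. These two words occupy the same position only if $u_2=u_1+n$. In that case the meeting $(u_2,v_2)$ would force $W_{u_1}=W'_{v_1}$, and the first run would not be maximal. The positions thus differ, and this condition on the first play has probability at most $2^{-(M-n)}$. Each choice of $(u_0,v_0,u_1,u_2,n)$ has probability at most

$$2^{-M}\,2^{-(n-1)}\,2^{-(M-n)}=2P^{-2}.$$

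Altogether $\Pr(\mathcal B)\le(2M+1)T^4/P^2$, which is $o(1/P)$ by (2).

For the second part of (10), give the glued plays independent uniform initial histories, and build their later histories from their outcomes. The event $\mathcal M_{uvj}$ is then defined for them too. On this event, the columns read from the table coincide in exactly the pattern imposed by gluing. Every sequence of initial letters, coins and columns that realizes it thus has the same probability in both models. We may therefore compute in the glued pair, where $\mathcal M_{uvj}\subset\mathcal A_j$.

Condition on the coins and on the columns up to sign. This fixes $Y$ and $\mathcal A_j$, since negating a shared column reverses both outcomes. Read the strings backwards, as $y_n=W_{u-n}$ and $y'_n=W'_{v-n}$. By (S1), on $\mathcal A_j$ they are uniform subject only to $y_n=y'_n$ for $n\le j$.

The event $\mathcal M_{uvj}$ requires equality also for $j<n\le j+M$. If $u_0,v_0\ge1$, it requires inequality at $n=j+M+1$. These conditions have probability $\theta/P$.

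Given these conditions, it remains to exclude at most $2T^2$ other coincidences between histories. Each has probability at most $1/P$:

- Suppose the two words have different offsets, in the same string or not. In each of the $M$ equations, the letter with the larger index is fair given all letters with smaller indices.
- Suppose they have the same offset and lie outside the run. Then they either contain the unequal pair of letters or are independent.

The conditional probability of $\mathcal M_{uvj}$ on $\mathcal A_j$ is thus a deterministic number equal to $(\theta/P)(1+O(T^2/P))$. This proves (10).

## Appendix C: Error bound with linear payoff

Replace the score increment by $-\xi_i^{\mu(t)}A_t/\sqrt N$, and $\beta$ by $1/(2\sqrt N)$. Define $f_t$ and $\Delta_i$ as before.

**Result 4.** *Assume real histories, $N\to\infty$, $N\le T\le N^C$ and $NT^4\log P=o(P)$. Then (4) holds with $\Delta_i$ in place of $m_i$, and the gauge rule $\hat s_i=\operatorname{sign}h_i$ attains it.*

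The symmetries (S1) and (S2) and Appendix B are unchanged, and $f$ still has mean zero on a new column. The payoff enters the rest of the argument in three places.

First, we now have only $|f|\le2\sqrt N$. The errors from (9) and from $\mathcal B$ grow by factors $\sqrt N$ and $N$, which the stronger assumption on $P$ absorbs. In the glued pair, $\mathbb E[|f_uf'_v|\mid\text{past}]\le C$, which suffices for the bounds after (14).

Second, (A1) needs a new proof. Take $r=\lceil N^{1/5}\rceil$ and $L=\lfloor N^{1/50}\rfloor$. The attendances of a free play are independent sums of $N$ fair bids. With probability $1-o(1/T)$, those of the first play satisfy $|A_t|\le L\sqrt N$ for $u_0-r\le t\le u_0+L$. With the same probability, at least $r/4$ of the $r$ steps before $u_0$ have $|A_t|\ge\sqrt N$.

Condition on such attendances in those $r$ steps. When the bids in $I$ are revealed one at a time, each value has probability at most $(N+|A_t|)/(2(N-r))$. The law of these $r^2$ bids is therefore at most $(1+CL/\sqrt N)^{r^2}=O(1)$ times the uniform law.

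We use the Kolmogorov–Rogozin inequality [15] in the following form. If $n$ terms of a sum of independent variables each put mass at most $1/2$ on every interval of length $1/2$, then the sum puts mass at most $C/\sqrt n$ on every such interval. It gives

$$\Pr\big(|x_l(u_0)|\le L^2\text{ for all }l\in I\big)\le C\,(CL^2/\sqrt r)^r .$$

Since $L^3/\sqrt r\to0$, the moment argument of Appendix A shows that fewer than $N/L$ agents have $|x_l(u_0)|\le L^2$, except with probability $o(1/T)$. The others keep their strategy for $L$ steps, and (A1) follows as before.

Third, the constant $1/6$ in (12) and (13) becomes $\lim\mathbb E[\xi_i^2AA']/N=1/4$. The factor $e^\mu$ in $F_{i,k}$ becomes $\Omega^\mu/\sqrt N$, while $Z_k^\mu$ is unchanged. Section III B now gives $U=h/2$, with limiting variances $1/4$ for $U$ and $1/8$ for $R$. Their ratio is again two, so the argument of Section V gives the bound $\varepsilon_*$. It is attained by $\operatorname{sign}U=\operatorname{sign}h$.
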